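# The Limit of Automatic Markov Chain Monte Carlo: Oracle Calls per Step and Mixing Time for $T_c$-Concave Densities

Claude

*Autonomous unpublished manuscript*

The Ratio-of-Uniforms method turns a $T_c$-concave density on $\mathbb R^n$ into a convex set when $c\ge-1/(n+1)$. We ask how much further any automatic Markov chain can reach. Write $c=-1/(n-\alpha)$ with $1\le\alpha\le n/2$. We consider chains that leave all $T_c$-concave densities exactly invariant, evaluate the unnormalized density at most $q$ times per step, and keep only the current point between steps. On a class of well-scaled densities with bounded support and known mode, the logarithm of the best worst-case mixing time from a warm start is $\alpha/(1+q/n^2)$, up to factors polylogarithmic in $n$ and an additive $O(\log n)$. In particular, every such chain that is valid for all unimodal densities needs superpolynomially many steps on one of them, unless a single step can make nearly $n^3$ oracle calls. The optimum on the well-scaled class is attained by a chain in a weighted Ratio-of-Uniforms region.

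Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Markov chain Monte Carlo, ratio-of-uniforms method, $T$-concave distributions, oracle complexity, mixing time

## 1. INTRODUCTION

An automatic sampler receives the mode of a density and a routine that evaluates it, and has to work without further help. Karawatzki et al. [2005] built such a sampler, HITRO, by running Hit-and-Run in the Ratio-of-Uniforms region. They proved that the standard region is convex exactly when the density $f$ is $T_c$-concave with $c=-1/(n+1)$. For $c<0$ this property means that $f^c$ is convex [Hörmann 1995]. On well-scaled convex sets Hit-and-Run mixes in polynomial time; see Kook and Vempala [2026].

For smaller $c$ the region need not be convex, although all superlevel sets of $f$ still are. One may hope that another value of the Ratio-of-Uniforms parameter, another transformation, or a different chain restores rapid mixing.

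In this article we show that this hope fails just beyond the range covered by HITRO. Let $c=-1/(n-\alpha)$. Once $\alpha$ exceeds a fixed power of $\log n$, every exactly invariant chain on $\mathbb R^n$ with at most $n^2$ oracle calls per step has superpolynomial mixing time on some $T_c$-concave density. More expensive steps do help, and we determine by how much. On well-scaled densities, $q$ calls per step give the optimal mixing time
$$\exp\Big(\frac{\alpha}{1+q/n^2}\Big),$$
up to polynomial factors in front and polylogarithmic factors in the exponent.

The reason is as follows. Beyond the threshold a unimodal density can have two separated regions of equal mass. A step that enters one of them must have gathered evidence that this region is not much lighter, or else it would violate invariance for some other density. In our examples such evidence is found only near special points. Each new special point costs about $n^2$ calls, and about $\alpha$ of them are needed.

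The closest earlier work is that of Chandrasekaran et al. [2009]. They showed that Euclidean isoperimetry holds for $c\ge-1/(n-1)$ and can be exponentially bad for smaller $c$. This obstructs walks with short steps in the original coordinates, but says nothing about changes of variables or long moves. Limits of particular families of chains were found by Woodard et al. [2009] for tempering and by Pozza and Zanella [2025] for multiple proposals. He and Zhang [2025] proved exponential oracle lower bounds for general smooth densities. For convex bodies, Vempala [2026] proved a nearly quadratic lower bound for sampling and Liu et al. [2026] a nearly cubic one for rounding. To our knowledge, no superpolynomial bound was known for all automatic chains on unimodal densities.

Section 2 fixes the model and states the result. Section 3 studies a random polytope, from which the lower bound is derived in Sect. 4. The matching algorithm is given in Sect. 5.

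## 2. AUTOMATIC MARKOV CHAINS

Throughout, $n$ exceeds a suitable absolute constant and $\ell=\log n$. The letter $C$ denotes absolute constants that may change from line to line. *Negligible* means smaller than every fixed power of $1/n$. We fix $1\le\alpha\le n/2$ and put $p=n-\alpha$ and $c=-1/p$. Densities are not normalized, and $\pi_f$ is the distribution proportional to $f$.

An *automatic chain* is a randomized procedure that receives a point, obtains exact values of $f$ at adaptively chosen points, and returns a point. Its kernel must leave $\pi_f$ invariant for every $T_c$-concave $f$ with bounded support and $f(0)=\max f=1$. It need not be reversible, and computation between calls is free. It has *budget* $q$ if no step makes more than $q$ calls.

The *mixing time* is the least $t$ such that, from every initial distribution bounded by $3\pi_f$, the chain is within total variation distance $1/4$ of $\pi_f$ after $t$ steps. The *flow* $\Phi(A)$ is the probability that a step of the stationary chain leads from the complement of $A$ into $A$.

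We call $f$ *round* if the following hold.

1. $f=\phi^{-p}$ on a convex body and $f=0$ outside, where $\phi$ is convex with values in $[1,2]$.
2. $\phi=1$ on the unit ball.
3. If $X$ is uniform on a set $\{f\ge t\}$ with $0<t\le1$, then $\mathbf E\langle X,d\rangle^2\le25$ for all unit vectors $d$.

Thus a round density has a known mode, no tails, and well-scaled level sets.

**THEOREM 2.1.** *Let $q\ge2$ be an integer and put $\mathcal E=\alpha/(1+q/n^2)$.*

(a) *Every automatic chain with budget $q$ has mixing time at least $\frac1{10}\exp(\mathcal E/\ell^{C})$ on some round density.*

(b) *There is an automatic chain with budget $q$, reversible for every integrable $f$, whose mixing time is at most $n^C\exp(\ell^C\mathcal E)$ on every round density.*

The classes of $T_c$-concave densities grow as $c$ decreases. Taking $\alpha=n/2$ therefore gives the following.

**COROLLARY 2.2.** *Fix $c<0$, and consider a chain with budget $q$ that leaves all $T_c$-concave densities invariant. Its worst-case mixing time on these densities is at least $\exp(n/\ell^C)$ if $q\le n^2$, and it is superpolynomial if $q\le n^3/\ell^C$.*

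We write $\gamma$ for the standard Gaussian measure and $\tau(t)$ for the upper tail of the standard normal distribution. For $t\ge2$ and $z\ge0$,
$$t\,\tau(t)\le-\tau'(t)\le2t\,\tau(t),\qquad \tau(t+z)\le\tau(t)e^{-tz}.\tag{1}$$
Projecting on $d+d'$ shows that for unit vectors $d,d'$,
$$\gamma\{a:\langle a,d\rangle>t,\ \langle a,d'\rangle>t\}\le\tau(t)\,e^{-t^2|d-d'|^2/8}.\tag{2}$$
A standard Gaussian density restricted to a convex set of any dimension has covariance at most the identity [Brascamp and Lieb 1976]. The same holds for its exponential tilts. If $\bar a$ is its mean, it follows that
$$\mathbf E\,e^{\langle y,a-\bar a\rangle}\le e^{|y|^2/2}\quad\text{for all }y.\tag{3}$$

## 3. THE RANDOM POLYTOPE

We use a polytope with many Gaussian facets, as do Nazarov [2003] and Liu et al. [2026]. Put
$$b=\ell^4,\quad\delta=\ell^{-3},\quad M=\lceil n\ell^{-9}/\tau(b)\rceil,\quad k=\lceil\log M\rceil,\quad m=n\ell^{-14},\quad D^*=n\ell^{-75}.$$
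Then $\ell^8/2\le k\le\ell^8$. For *rows* $a_1,\dots,a_M\in\mathbb R^n$ let
$$g(x)=\max\{b|x|,\langle a_1,x\rangle,\dots,\langle a_M,x\rangle\}.$$
A unit vector $d$ is *deep* if $g(d)\le b+1/b$.

In this section the rows are independent with law $\nu_0=\gamma(\,\cdot\mid\langle a,d_0\rangle\le b_0)$, for a fixed unit vector $d_0$ and a fixed $b_0\ge b$. The conditioning will represent the current point of the chain. A randomized algorithm evaluates $g$ at adaptively chosen unit vectors $d_1,\dots,d_Q$, where $Q\le2n^3$. We show that it finds few essentially different deep vectors, except with nearly exponentially small probability.

### 3.1 Polling the Rows

We reveal more than the value of $g$, in a way that keeps the rows independent (cf. Rademacher and Vempala [2008]). To evaluate $g(d)$, visit the rows in a fresh uniformly random order, keeping a running maximum that starts at $b$. When row $i$ is *polled*, it first announces whether $\langle a_i,d\rangle$ exceeds the running maximum. If so, we speak of a *report*; the row then announces the value, which becomes the new maximum.

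The history consists of the orders, the announcements and the random numbers of the algorithm. Each announcement concerns a single row, so the rows are independent given the history. The conditional law of a row, its *state*, is the Gaussian density restricted to a convex set $B$ of some dimension $j$. Its *deficiency* is
$$D=-\log\int_B(2\pi)^{-j/2}e^{-|a|^2/2}\,da,$$
where the integral is $j$-dimensional. A row that has not yet reported has $\gamma(B)\ge1-(Q+1)\tau(b)\ge1/2$.

**LEMMA 3.1.** *The mean of a state satisfies $|\bar a|^2\le2D$. If $D'$ is the deficiency after one more announcement, then $\mathbf E\,e^{(D'-D)/2}\le2$.*

**PROOF.** By Jensen's inequality,
$$1\ge\int_B(2\pi)^{-j/2}e^{-|a-\bar a|^2/2}da=e^{-D}\,\mathbf E\,e^{\langle a,\bar a\rangle-|\bar a|^2/2}\ge e^{-D+|\bar a|^2/2}.$$
For a yes-or-no announcement with probabilities $r$ and $1-r$, the expectation in question is $\sqrt r+\sqrt{1-r}$. An announced value is either known already or equivalent to $\zeta=\langle a,e\rangle$ for a unit vector $e$ parallel to $B$. Let $\varrho$ be the density of $\zeta$. Then $D'-D=-\log(\sqrt{2\pi}\,\varrho(\zeta))$. Since $\operatorname{Var}\zeta\le1$, the Cauchy–Schwarz inequality with the weight $1+(t-\mathbf E\zeta)^2$ gives $\int\sqrt\varrho\le\sqrt{2\pi}$. The expectation is thus at most $(2\pi)^{1/4}$. □

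A row is *heavy* once its deficiency has exceeded $D^*$. It is *rare* if its first report had conditional probability below $1/(MQn)$.

**LEMMA 3.2.** *With probability at least $1-3e^{-m}$ there are at most $Ck(Q+n)$ reports, at most $Ck^2(Q+n)/D^*$ heavy rows, and at most $m/40$ rare rows.*

**PROOF.** The reports for one query are among the records of a random permutation. Hence the total number $R$ of reports satisfies
$$\mathbf E\,2^R\le\Big(\prod_{j\le M}(1+1/j)\Big)^Q=(M+1)^Q.$$
So the first bound fails with probability at most $e^{-n}$.

Let $D_i$ be the deficiency of row $i$, stopped when the row becomes heavy. Initially $\sum_iD_i\le2M\tau(b)\le n$. Consider $\exp(\frac12\sum_iD_i)(2M)^{-R}$. A poll multiplies it by a factor of conditional mean at most $1+1/M$: the outcome without a report contributes at most $1$, and a report contributes at most $2/(2M)$ by Lemma 3.1. There are $MQ$ polls. Hence, except with probability $e^{-n}$,
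$$\textstyle\sum_iD_i\le2R\log(2M)+2Q+3n.$$
Deficiencies are nonnegative, so the second bound follows.

Finally, the number $R'$ of rare rows satisfies $\mathbf E\,n^{R'}\le(1+1/(MQ))^{MQ}\le e$. Markov's inequality gives the third bound. □

### 3.2 Prediction from a Noisy Direction

We need a test function that almost vanishes below $b+1/b$. With $\operatorname{sinc}t=\int_0^1\cos(ts)\,ds$, let
$$\psi(t)=\operatorname{sinc}\big(6b(t-b-2/b)\big)^{2k},\qquad\Lambda=12kb,\qquad\sigma^2=10/m.$$
Our parameters satisfy $\sigma^2\Lambda^2D^*\le k^{-4}$. The function sinc and all its derivatives are bounded by $\min(1,2/|t|)$. Leibniz's rule therefore gives, for all $j\ge0$,
$$|\psi^{(j)}(t)|\le\Lambda^j\ \text{ for all }t,\qquad|\psi^{(j)}(t)|\le\Lambda^jM^{-2}\ \text{ for }t\le b+1/b.\tag{4}$$
Also $\psi(t)\ge2/3$ for $|t-b-2/b|\le1/(6b\sqrt k)$.

We can write $\psi(t)=\int e^{ist}\,\omega(ds)$, where $\omega$ is a complex measure on $[-\Lambda,\Lambda]$ of total variation one. Define the real-valued functions
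$$\Psi(a,y)=\int e^{is\langle a,y\rangle+s^2\sigma^2|a|^2/2}\,\omega(ds),\qquad u_\nu(y)=\int\Psi(a,y)\,\nu(da).$$
The value $u_\nu(y)$ is linear in the state $\nu$, so it is a martingale for each fixed $y$. The next lemma shows that it predicts $\psi(\langle a,x\rangle)$ when $y$ is a very noisy copy of $x$.

**LEMMA 3.3.** *Let $x$ be a unit vector, $y=x+\sigma\xi$ with $\xi\sim\gamma$, and $\nu$ a state with $D\le2D^*$. Put*
$$U=\int\psi(\langle a,x\rangle)\,\nu(da),\qquad\eta=\nu\{\langle a,x\rangle>b+1/b\}+M^{-2}.$$

(a) *$|u_\nu(y)-U|\le\eta/k$ with probability at least $1-M^{-4}$.*

(b) *Suppose $D\le D^*$. Let $\nu'$ be the state after one more announcement, and let $r(y)$ be the mean of $(u_{\nu'}(y)-2)_+$ over that announcement. Then $\mathbf E_\xi\,r(y)\le2M^{-4}$.*

**PROOF.** We have $|\Psi(a,y)|\le e^{|a|^2/(2D^*)}$. By (3) and Lemma 3.1,
$$\int e^{|a|^2/D^*}\,\nu(da)\le e^{Cn/D^*}.\tag{5}$$
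This justifies exchanging the integrals below. The generating function of the Hermite polynomials $H_j$ gives
$$\Psi(a,x+\sigma\xi)=\sum_{j\ge0}\frac{(\sigma|a|)^j}{j!}\,\psi^{(j)}(\langle a,x\rangle)\,H_j(\langle a,\xi\rangle/|a|).$$
Integrate over $\nu$ and call the $j$-th term $Y_j$. Then $Y_0=U$. With $a,a'$ drawn independently from $\nu$,
$$\mathbf E\,Y_j^2=\frac{\sigma^{2j}}{j!}\,\mathbf E\big[\psi^{(j)}(\langle a,x\rangle)\,\psi^{(j)}(\langle a',x\rangle)\,\langle a,a'\rangle^j\big].$$
Expanding $\langle a,a'\rangle$ around the mean and using (3), we find for $P\ge2$
$$\|\langle a,a'\rangle\|_P\le|\bar a|^2+C\sqrt P\,|\bar a|+CP\sqrt n.$$
For $P=jk$ this is at most $CjD^*$. Now apply (4) and Hölder's inequality with exponents $k/(k-1)$ and $k$. Since $\eta^{-2/k}\le e^4$ and $j^j\le e^jj!$, we obtain for $j\ge1$
$$\mathbf E\,Y_j^2\le e^4\eta^2(C\sigma^2\Lambda^2D^*)^j\le e^4\eta^2(Ck^{-4})^j.$$
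A polynomial $Y$ of degree $j$ in Gaussian variables satisfies $\|Y\|_P\le P^{j/2}\|Y\|_2$ for $P\ge2$ [Janson 1997, Ch. 5]. Summing over $j$ gives $\|u_\nu(y)-U\|_{4k}\le\eta/(ek)$. Markov's inequality proves (a). Since $U\le1$, we also get
$$\mathbf E(u_\nu(y)-2)_+\le\mathbf E|u_\nu(y)-U|^{4k}\le M^{-4}.$$

For (b), this last bound covers the outcomes with $D'\le2D^*$. The other outcomes have probability at most $2e^{-D^*/2}$ by Lemma 3.1. By (5) and the Cauchy–Schwarz inequality they contribute at most $2e^{Cn/D^*-D^*/4}\le M^{-4}$. □

### 3.3 Deep Directions

**THEOREM 3.4.** *With probability at least $1-e^{-m/20}$, the deep vectors among $d_1,\dots,d_Q$ are covered by at most*
$$J=\ell^{106}(1+Q/n^2)$$
*balls of radius $\delta$ centered at unit vectors.*

The proof lets a gambler bet that no row is large in a guessed direction. Averaging over a Gaussian guess is an idea from PAC-Bayesian margin bounds [Langford and Shawe-Taylor 2002].

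**PROOF.** Fix $t_0\le Q$. Call query $t$ *local* if $t\ge t_0$ and $|d_t-d_{t_0}|\le\delta/3$. A row *retires* when it becomes heavy. If its first report is to a nonlocal query, it retires just before announcing the value. The *final state* of a row is its state at retirement, or at the end if it never retires.

For $y\in\mathbb R^n$ give a row in state $\nu$ the score
$$h=1-\tfrac14\min(u_\nu(y),2)\ge\tfrac12.$$
The gambler starts with capital $1$. When an unretired row makes an announcement and its score becomes $h'$, the capital is multiplied by $h'/\mathbf E[h'\mid\text{history}]$. The final capital $Z_{t_0}(y)$ has mean $1$. Since $u_\nu(y)$ is a martingale,
$$\mathbf E[h'\mid\text{history}]=1-\tfrac14u_\nu(y)+\tfrac14r(y)\le h\,e^{r(y)}.$$
Consequently
$$Z_{t_0}(y)\ge e^{-\sum r(y)}\prod_{i\le M}\frac{h_i^{\rm final}}{h_i^{\rm initial}},\tag{6}$$
where the sum has at most $2MQ$ terms.

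Let $\bar Z_{t_0}$ be the average of $Z_{t_0}(y)$ over $y\sim N(0,\sigma^2I)$. With probability at least $1-e^{-m/20}$, the bounds of Lemma 3.2 hold and $\bar Z_{t_0}\le e^{m/10}$ for all $t_0$. Fix such a history.

Take a maximal subset of $\{d_0\}\cup\{\text{deep queries}\}$ that contains $d_0$ and has pairwise distances greater than $\delta$. It suffices to bound its size. Let $x\ne d_0$ belong to it, and let $t_0\ge1$ be the first index with $|d_{t_0}-x|\le\delta/6$. Then local queries are within $\delta/2$ of $x$, and nonlocal queries are farther than $\delta/6$ from $x$.

We claim that at least $m/40$ heavy rows made their first report to a local query. Suppose not. Call these rows and the rare rows *exceptional*; there are at most $m/20$ of them. We estimate (6) at $y=x+\sigma\xi$.

*Initial scores.* By (1), (2) and $|x-d_0|>\delta$, the state $\nu_0$ has $U\ge\tau(b)/(C\sqrt k)$ and $\eta\le3\tau(b)$. When the estimate in Lemma 3.3(a) holds, it gives $u_{\nu_0}(y)\ge m/M$. The product of the initial scores is then at most $e^{-m/4}$.

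*Final scores.* A row that never retires has $\eta=M^{-2}$, because $x$ was queried and found to be deep. A nonexceptional retired row has Gaussian law restricted to a set of measure at least $1/(2MQn)$. This set lies in $\{\langle a,d_t\rangle>b\}$ for a nonlocal $t$. Hence its deficiency is at most $D^*$, and (2) gives
$$\eta\le2MQn\,\tau(b)\,e^{-\ell^2/288}+M^{-2},$$
which is negligible. There are at most $Ck(Q+n)$ such rows. Thus $\sum\eta\le1$ over all nonexceptional rows. By (4) we have $U\le\eta$, so Lemma 3.3(a) gives each of them a score of at least $1-\eta/2$. The product of all final scores is then at least $2^{-1-m/20}$.

By Lemma 3.3, these estimates and $\sum r(y)\le1$ hold together for a set of $\xi$ of probability at least $3/4$. With probability at least $1/4$ we have $\langle x,\xi\rangle\le0$ as well. Shifting the Gaussian average,
$$\bar Z_{t_0}=\mathbf E_\xi\Big[Z_{t_0}(x+\sigma\xi)\,e^{-1/(2\sigma^2)-\langle x,\xi\rangle/\sigma}\Big]\ge e^{m/4-m/20-m/20-C}>e^{m/10}.$$
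This contradiction proves the claim.

Different points $x$ have disjoint sets of local queries, so the claim assigns them disjoint sets of heavy rows. By Lemma 3.2 the subset has at most $1+Ck^2(Q+n)/(mD^*)\le J$ elements. □

## 4. THE LOWER BOUND

We assume $\alpha\ge\ell^{15}$, since Theorem 2.1(a) is trivial otherwise. We also shrink space by the factor $2\sqrt n$. Roundness then refers to a ball of radius $1/(2\sqrt n)$ and to the moment bound $25/(4n)$.

### 4.1 The Densities

Let $a_1,\dots,a_M$ be independent with law $\gamma$. Put $\varepsilon=\ell^{-9}$, $m'=\alpha\ell^{-15}$ and $M'=m'/\tau(\ell)$. Let $\Xi$ be an independent Poisson process on $\mathbb R^n$ with intensity $\lambda M'\gamma$, where $1\le\lambda\le2$. We write $\mathbf P_\lambda$ and $\mathbf E_\lambda$ for the joint law. Define the convex functions
$$G(x)=g(x)/b,\qquad G'(x)=(1-\varepsilon\ell)|x|+\varepsilon\max\Big\{\ell|x|,\ \max_{a\in\Xi}\langle a,x\rangle\Big\},$$
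$$\phi=1+\max\Big\{0,\ \frac{G-1}{\vartheta},\ \frac{G'-1}{\vartheta+4\varepsilon}\Big\}.$$
Set $f=\phi^{-p}$ where $\phi\le2$, and $f=0$ elsewhere. The constant $\vartheta$ will be chosen in $[1/4,\ \vartheta_0+10\ell/n]$, where $\vartheta_0=2^{p/n}-1$. Every realization of $f$ is $T_c$-concave, has bounded support, and satisfies $f(0)=\max f=1$.

The superlevel sets of $f$ are
$$L_w=\{G\le1+\vartheta w,\ \ G'\le1+(\vartheta+4\varepsilon)w\},\qquad0\le w\le1.$$
We have $f=\int1_{L_w}\,\mu(dw)$, where $\mu$ has density $p(1+w)^{-p-1}$ on $[0,1)$ and an atom $2^{-p}$ at $1$. Let $A=L_{1/2}$, and let $I=\int_Af$ and $O=\int_{A^c}f$ be the inner and the outer mass. The points of $\Xi$ shave thin pieces off the inner level sets and hardly affect the outer ones.

### 4.2 Masses

**LEMMA 4.1.** *We have $\mathbf E_\lambda I\le2n\,e^{-(\lambda-1)m'}\,\mathbf E_1I$, and $\vartheta$ can be chosen such that $\mathbf E_1I=\mathbf E_1O$.*

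**PROOF.** The set $L_w$ lies in the ball of radius $1+\vartheta w$. For $|x|=(1+\vartheta w)e^{-t/n}$ with $t\ge0$,
$$\mathbf P_\lambda(x\in L_w)=\big(1-\tau(be^{t/n})\big)^Me^{-\lambda M'\tau(\ell+z)},\qquad z=\frac1\varepsilon\Big[e^{t/n}\Big(1+\frac{4\varepsilon w}{1+\vartheta w}\Big)-1\Big].\tag{7}$$
Divide (7) by its value at $t=w=0$. The quotient is at least $1$. By (1) it is at most $\exp(Ct/\ell+Cm'\ell w)$ for $t\le n$, and it is $e^{o(n)}$ for all $t$. In either case it is at most $e^{t/2+\alpha w/500}$. Let $V$ be $(1-\tau(b))^M$ times the volume of the unit ball. Polar integration gives
$$1\le\frac{\mathbf E_\lambda\operatorname{vol}L_w}{Ve^{-\lambda m'}(1+\vartheta w)^n}\le2e^{\alpha w/500}.\tag{8}$$

Put $F(w)=n\log(1+\vartheta w)-p\log(1+w)$. The function $(1+w)^{p/n}$ has second derivative at most $-\alpha/(8n)$ on $[0,1]$, and its chord is $1+\vartheta_0w$. Hence $F(w)\le-\alpha w(1-w)/32$ when $\vartheta=\vartheta_0$. For all admissible $\vartheta$ and $w\le1/2$, it follows that
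$$F(w)\le-\alpha w/64+10\ell w\le-\alpha w/500.$$
Now
$$\operatorname{vol}L_0\le I=\int_0^{1/2}\operatorname{vol}L_w\,\mu(dw)+(3/2)^{-p}\operatorname{vol}L_{1/2}.$$
So (8) gives $Ve^{-\lambda m'}\le\mathbf E_\lambda I\le2nVe^{-\lambda m'}$, which proves the first assertion.

At $\vartheta=1/4$ we have $F(w)\le-n/20$ for $w\ge1/2$, because $\vartheta_0\ge\sqrt2-1$. Then $\mathbf E_1O<\mathbf E_1I$ by (8). At $\vartheta=\vartheta_0+10\ell/n$ we have $F(1)\ge4\ell$. Then $\mathbf E_1(I+O)\ge n^4Ve^{-m'}$, and so $\mathbf E_1O>\mathbf E_1I$. Both expectations are continuous in $\vartheta$. □

We fix this value of $\vartheta$.

**LEMMA 4.2.** *With $\mathbf P_1$-probability $1-o(1)$, the density $f$ is round and both $I$ and $O$ are within one percent of $\mathbf E_1I$.*

**PROOF.** For $x,y$ in the ball of radius $1+\vartheta w$, consider the ratio
$$\mathbf P_1(x,y\in L_w)\big/\big(\mathbf P_1(x\in L_w)\,\mathbf P_1(y\in L_w)\big).$$
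Suppose the directions of $x$ and $y$ are at distance at least $1$. By (2), the expected number of rows and points of $\Xi$ that exclude both $x$ and $y$ is negligible. So is $M\tau(b)^2$, and hence the ratio differs negligibly from $1$. The remaining pairs of directions form a fraction at most $e^{-n/8}$, and for them the ratio is $e^{o(n)}$ by (7).

Consequently, for every bounded function $\chi$, the standard deviation of $\int_{L_w}\chi$ is a negligible multiple of $\|\chi\|_\infty\mathbf E_1\operatorname{vol}L_w$. Taking $\chi=1$ and using Minkowski's inequality proves the assertion about $I$ and $O$.

Next let $\chi$ run over the entries of $xx^{\mathsf T}-|x|^2\mathrm{Id}/n$. Their integrals have mean zero by rotational invariance. Since $|x|\le2.1$ on $L_w$, all directional second moments of $L_w$ are at most $5/n$ with probability $1-o(1)$, simultaneously for all multiples $w$ of $n^{-2}$. For any other $w$, the next multiple $w'$ satisfies $L_w\subseteq L_{w'}\subseteq(1+2n^{-2})L_w$. This gives the bound $25/(4n)$ for all $w$.

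Finally, with probability $1-o(1)$ all rows and all points of $\Xi$ have norm at most $2\sqrt n$. Then $L_0$ contains the required ball. □

### 4.3 Change of Intensity

The next result does not require a budget. Let $\Phi_q(A)$ be the part of the flow into $A$ that is carried by steps with at most $q$ calls.

**THEOREM 4.3.** *Suppose $\mathcal E\ge\ell^{123}$. For every automatic chain there are a round density $f$ and a superlevel set $A$ of $f$ such that*
$$0.49\le\pi_f(A)\le0.51\qquad\text{and}\qquad\Phi_q(A)\le\exp(-\mathcal E/\ell^{123}).$$

**PROOF.** The hypothesis implies $q\le n^3$. Let $Y=(I+O)\,\Phi_q(A)$. Invariance gives $Y\le I$ for every realization of $f$. By Lemma 4.1, for $0<\beta\le1$,
$$\mathbf E_{1+\beta}Y\le2n\,e^{-\beta m'}\,\mathbf E_1I.\tag{9}$$
We transfer this bound to $\lambda=1$.

Let $E_x$ be the event that $x\notin A$ and that the step from $x$ makes at most $q$ calls and ends in $A$. It is decided by $Q=q+2$ calls, including one at each end of the step. Write $\mathbf P_\lambda^{x,w}$ for probability conditioned on $x\in L_w$. Then
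$$\mathbf E_\lambda Y=\int_{w>1/2}\int\mathbf P_\lambda(x\in L_w)\,\mathbf P^{x,w}_\lambda(E_x)\,dx\,\mu(dw).\tag{10}$$
For $w>1/2$ we have $z\ge1$ in (7), and thus $M'\tau(\ell+z)\le1$. Therefore
$$\mathbf P_1(x\in L_w)\le e\,\mathbf P_{1+\beta}(x\in L_w).\tag{11}$$

Fix $x\ne0$ and $w$. Under $\mathbf P_\lambda^{x,w}$ the rows are distributed as in Sect. 3 with $d_0=x/|x|$. The process $\Xi$ is independent of them, and is Poisson on the complement of a half-space. Treating $\Xi$ as internal randomness, we may apply Theorem 3.4 to the directions of the $Q$ calls.

For a call in direction $d$, reveal the points of $\Xi$ with $\langle a,d\rangle>\ell$ if $d$ is deep, and those with $\langle a,d\rangle>2\ell$ otherwise. Together with the rows, these points determine the answer. Indeed, a point with $\langle a,d\rangle\le2\ell$ raises $G'(d)$ to at most $1+\varepsilon\ell=1+b^{-2}$. If $d$ is not deep this is less than $G(d)$, so the point has no effect on $\phi$ along the ray.

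Let $W$ be the intensity of the revealed region under $\mathbf P_1^{x,w}$, and let $N$ be the number of points found in it. If $|d-d'|\le\delta$, then the set $\{\langle a,d\rangle>\ell,\ \langle a,d'\rangle\le\ell-1/\ell\}$ has Gaussian measure at most $\tau(\ell^2)$. On the event of Theorem 3.4 we therefore have
$$W\le M'\big(J\tau(\ell-1/\ell)+Q\tau(\ell^2)+Q\tau(2\ell)\big)\le4m'J.$$

Each newly revealed region is determined by the rows, the random numbers of the chain, and the earlier revelations. On these data the likelihood ratio of intensity $\lambda$ to intensity $1$ is thus $R_\lambda=\lambda^Ne^{-(\lambda-1)W}$. It has mean one for every $\lambda>0$. Notice that $1/R_{1+\beta}\le R_{1/(1+\beta)}\,e^{\beta^2W}$. The Cauchy–Schwarz inequality on $E_x\cap\{W\le4m'J\}$ now gives
$$\mathbf P_1^{x,w}(E_x)\le e^{-m/20}+\Big(\mathbf P^{x,w}_{1+\beta}(E_x)\,e^{4\beta^2m'J}\Big)^{1/2}.$$

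Choose $\beta=1/(8J)$ and insert this in (10). The measure $\mathbf P_1(x\in L_w)\,dx\,\mu(dw)$ has total mass $2\mathbf E_1I$. Using the Cauchy–Schwarz inequality again, and then (11) and (9), we get
$$\mathbf E_1Y\le\Big(2e^{-m/20}+C\sqrt n\,e^{-m'/(32J)}\Big)\mathbf E_1I.$$
By Markov's inequality and Lemma 4.2, some round realization has $0.49\le\pi_f(A)\le0.51$ and $\Phi_q(A)\le C\sqrt n\,e^{-m'/(32J)}$. Since $m'/J\ge\mathcal E/(2\ell^{121})$ and $\mathcal E\ge\ell^{123}$, the assertion follows. □

**PROOF OF THEOREM 2.1(a).** If $\mathcal E<\ell^{123}$, the claimed bound with $C=123$ is below one. Otherwise start from $\pi_f$ conditioned on the complement of $A$. After $t$ steps the chain is in $A$ with probability at most $t\,\Phi(A)/0.49$. Mixing requires this probability to be at least $0.24$. □

### 4.4 Other Variants

- *Auxiliary variables.* Suppose a chain runs on a larger space, and the stationary conditional law of the extra variables given $x$ can be sampled with few calls. Drawing these variables, making a step and discarding them is an automatic chain with the same flow. So the lower bound applies, with those calls added to $q$, even if the variables are kept between steps. This covers slice heights, momenta, and the Ratio-of-Uniforms variable for every parameter $r$.
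- *Exact generators.* An exact generator, including its setup, is an automatic chain that ignores the current point. For $\alpha\ge\ell^{124}$, apply Theorem 4.3 with $\mathcal E$ just above $3\ell^{123}$. On some round density the first sample then needs at least $n^2\alpha/\ell^{124}$ calls with probability at least $1/3$.

## 5. THE ALGORITHM

We return to the original scale. We may assume $q\le n^4$, since a larger budget need not be used.

### 5.1 The Weighted Region

Let
$$K=\{(u,v):0<v\le f(u/v)^{1/p}\}\subset\mathbb R^{n+1}.$$
Give $z=(u,v)$ the density proportional to $v^{-\alpha-1}$ on $K$. Then $x=u/v$ has law $\pi_f$, and given $x$ the density of $v$ is proportional to $v^{p-1}$. For $T_c$-concave $f$ the set $K$ is convex, because $v\,\phi(u/v)$ is a convex function. Formally, $\alpha=-1$ gives the HITRO region.

The lack of log-concavity now lies entirely in the known weight. To remove it, draw $s$ from the gamma distribution with shape $\alpha+1$ and rate $v$. The pair $(z,s)$ has density proportional to $s^\alpha e^{-sv}$ for $z\in K$. Write $\varpi(s)$ for the marginal density of $s$ and $\pi_s$ for the conditional law of $z$, which is log-concave.

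Put $S=\ell^2\alpha$. For round $f$ we have $v\le1$ and $\mathbf E(1/v)\le3$. Hence
$$\varpi\le1,\qquad\mathbf P(s>S)\le6/\ell^2.\tag{12}$$

### 5.2 Local Steps

We use the proximal sampler of Lee et al. [2021], in the form analyzed by Kook et al. [2024] and Kook and Vempala [2025]. Let $\rho=1/(n\ell^3)$, and let $e_v$ be the last coordinate vector. From $z$ draw $y\sim N(z-\rho^2se_v,\rho^2\mathrm{Id})$. Then draw *trials* from $N(y,\rho^2\mathrm{Id})$ until one, $z'$, lies in $K$. Let $T$ be the number of trials and $a(y)$ their success probability.

For $z\sim\pi_s$ the joint density of $(z,y)$ is proportional to
$$1_K(z)\,e^{-s\langle y,e_v\rangle}\,e^{-|y-z|^2/(2\rho^2)}.$$
Given $y$, the points $z$ and $z'$ are thus independent and identically distributed, and independent of $T$. So the step is reversible, also jointly with $T$. This does not use convexity.

**LEMMA 5.1.** *Let $f$ be round, $s\le S$, $z\sim\pi_s$, $\theta=1-1/\ell$ and $\kappa=1/(n\ell^4)$.*

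(a) *$\mathbf E\,T^\theta\le\mathbf E\,a(y)^{-\theta}\le C$.*

(b) *For $B\subseteq K$, the flow of the local step is at least $\kappa\min(\pi_s(B),1-\pi_s(B))$.*

(c) *If only one trial is allowed, the flow is at least $C^{-1}$ times the cube of this bound.*

**PROOF.** (a) The first inequality is Jensen's. The set $K$ contains the ball of radius $1/3$ about $(0,1/2)$. So its $r$-neighborhood lies in its dilate by $1+3r$ about that point. The integral of $e^{-sv}$ over this neighborhood is therefore at most $e^{3r(n+1+S)}\int_Ke^{-sv}$. A separating hyperplane shows that $a(y)\le\exp(-\operatorname{dist}(y,K)^2/(2\rho^2))$. The density of $y$ is at most $a(y)e^{-s\langle y,e_v\rangle}/\int_Ke^{-sv}$. Integrating over the distance gives
$$\mathbf E\,a(y)^{-\theta}\le\int_0^\infty te^{-t^2/2}\,e^{3t\rho\sqrt\ell\,(n+1+S)}\,dt\le C.$$

(b) Let $H(y)=\mathbf P(z\in B\mid y)$. The flow equals $\mathbf E[H(1-H)]$. The Brascamp–Lieb inequality gives
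$$|\nabla H|=|\operatorname{Cov}(1_B,z\mid y)|/\rho^2\le1/(2\rho).$$
The law of $y$ is log-concave, and by roundness its covariance has norm at most $C$. For such laws Klartag [2023] proved the isoperimetric inequality $\mathbf E|\chi-\mathbf E\chi|\le C\sqrt\ell\;\mathbf E|\nabla\chi|$. Apply it to $\chi=3H-1$ clipped to $[0,1]$. Since $|\nabla\chi|\le7H(1-H)/\rho$ and $|\chi-H|\le2H(1-H)$, we obtain
$$\pi_s(B)(1-\pi_s(B))\le\mathbf E[H(1-H)]+\mathbf E|H-\mathbf EH|\le\frac{C\sqrt\ell}{\rho}\,\mathbf E[H(1-H)].$$

(c) The flow is now $\mathbf E[aH(1-H)]$. By Hölder's inequality,
$$\big(\mathbf E[H(1-H)]\big)^3\le\mathbf E[aH(1-H)]\,\big(\mathbf E\,a^{-1/2}\big)^2,$$
and the last factor is bounded by (a). □

### 5.3 Dragging

A long move changes $s$ gradually while local steps let $z$ follow. This is the construction of Neal [1996; 2005] and Nilmeier et al. [2011]. Put $N=\lceil q/\ell^2\rceil$. A *lazy* local step stays put with probability $1/2$, in which case $T=0$.

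---

**Algorithm 1** One step of the chain

**Input:** Density $f$, current point $x$; parameters $\alpha$ and $q$.
**Output:** Next point.

1. With probability $1/2$ return $x$.

   [ Lift ]
2. Set $v\leftarrow(Wf(x))^{1/p}$ with $W$ uniform on $(0,1)$, and $z\leftarrow(vx,v)$.
3. Draw $s$ from the gamma distribution with shape $\alpha+1$ and rate $v$. If $s>S$ return $x$.

   [ Short move ]
4. With probability $1/2$, make a local step with a single trial, keep $z$ if the trial fails, and go to Step 8.

   [ Long move ]
5. Draw $s'$ uniformly from $(0,S)$. Set $\Delta\leftarrow(s'-s)/N$ and $z_0\leftarrow z$.
6. For $j=0,\dots,N$, obtain $z_{j+1}=(u_{j+1},v_{j+1})$ from $z_j$ by a lazy local step with parameter $s+j\Delta$. Return $x$ as soon as more than $q-1$ trials would be needed in total.
7. With probability $\min\{1,(s'/s)^\alpha\exp(-\Delta\sum_{j=1}^Nv_j)\}$ set $z\leftarrow z_{N+1}$.

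   [ Project ]
8. Return $u/v$, where $z=(u,v)$.

---

The algorithm has budget $q$. Regard the numbers of trials as part of the path in Step 6, and ignore the cutoff for the moment. Let $\mathsf F$ be the law of the path started from $z_0\sim\pi_s$. Let $\mathsf B$ be its law when it is generated backward from $z_{N+1}\sim\pi_{s'}$. By reversibility of the local steps, the ratio in Step 7 equals $\varpi(s')\,d\mathsf B/(\varpi(s)\,d\mathsf F)$. In the stationary chain the accepted long moves therefore have the measure
$$\frac1{4S}\,\min\{\varpi(s)\mathsf F,\ \varpi(s')\mathsf B\}\;1\Big\{\sum_jT_j<q\Big\}\,ds\,ds'.\tag{13}$$
This measure is symmetric under reversal. So the chain is reversible for every integrable $f$.

### 5.4 Convergence

For most budgets a long move is too short to stay near equilibrium. We bound the probability that it does so by chance. The argument is a discrete counterpart of the change of measure used by Guo et al. [2025] for annealed Langevin diffusions.

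**LEMMA 5.2.** *Let $f$ be round and $q\ge\ell^{11}n^2$. Let $s,s'\le S$, and let $B\subseteq K$ satisfy $\pi_s(B)-\pi_{s'}(B)\ge1/(10\ell)$. Then the event $E=\{z_0\in B,\ z_{N+1}\notin B,\ \sum_jT_j<q\}$ satisfies*
$$\min(\mathsf F,\mathsf B)(E)\ge\ell^{-4}\exp(-C\ell^{16}\alpha n^2/q).$$

**PROOF.** Write $\pi^j=\pi_{s+j\Delta}$ for $j\le N$, and $\pi^{N+1}=\pi^N$. Let $\varsigma_j^2$ be the variance of $v$ under $\pi^j$. The derivative of the mean of $v$ with respect to $s$ is minus its variance. Since $|\Delta|\le1$ and $0<v\le1$, this variance changes by at most a constant factor between neighboring parameters. Hence
$$\textstyle\sum_{j<N}|\Delta|\,\varsigma_j^2\le C.\tag{14}$$

A real log-concave variable is more than $t$ standard deviations from its mean with probability at most $e^{1-t}$ [Lovász and Vempala 2007]. Set $d\pi^{j+1}/d\pi^j-1$ to zero where $v$ is more than $\ell^2\varsigma_j$ from its mean, and center the result. This gives a function $h_j$ of mean zero such that $\|h_j\|_\infty\le C\ell^2|\Delta|\varsigma_j$ and $(1+h_j)\pi^j$ is negligibly far from $\pi^{j+1}$ in total variation. Notice that $h_N=0$.

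Put $\epsilon_j=\|h_j\|_\infty/\kappa$. Then $\epsilon_j\le1/4$ by the assumption on $q$, and (14) gives
$$\textstyle\sum_j\epsilon_j^2\le C\ell^4|\Delta|/\kappa^2\le C\ell^{16}\alpha n^2/q.\tag{15}$$

*Steering one step.* Let $(z,z')$ be a stationary nonlazy local step for $\pi^j$. Apply Lemma 5.1(b) to the level sets of a bounded function $\chi$. This gives
$$\mathbf E|\chi(z')-\chi(z)|\ge2\kappa\,\mathbf E|\chi-\operatorname{median}\chi|.$$
So the linear functional $\chi(z')-\chi(z)\mapsto\int h_j\chi\,d\pi^j$ is well defined, and its norm on this subspace of $L^1$ is at most $\epsilon_j/2$. By the Hahn–Banach theorem there is a function $F(z,z')$ with $|F|\le\epsilon_j/2$ and
$$\mathbf E[F\mid z'=\cdot\,]-\mathbf E[F\mid z=\cdot\,]=h_j.$$
Reweight the stationary lazy step by $1+2F$ when it moves, and by $1-2\mathbf E[F\mid z]$ when it stays. The resulting law $\Gamma_j$ has marginals $\pi^j$ and $(1+h_j)\pi^j$. Its forward and backward conditional densities, relative to the lazy step, differ from one by at most $3\epsilon_j$.

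*Steering the path.* Define $\mathsf G_j$ by drawing $z_j\sim\pi^j$ and generating the later steps forward and the earlier steps backward, using the conditional laws of the $\Gamma_i$. The laws $\mathsf G_j$ and $\mathsf G_{j+1}$ differ only through the marginal of $z_{j+1}$. Hence all $\mathsf G_j$ are negligibly far from each other.

Under $\mathsf G_j$, step $j$ has law $\Gamma_j$. Lemma 5.1(a) and $q\le n^4$ therefore give
$$\mathsf G_0\Big(\sum_jT_j\ge q\Big)\le q^{-\theta}\sum_j\mathbf E_{\mathsf G_0}\min(T_j,q)^\theta\le C\ell^{-2}.$$
Comparing the two endpoint marginals, we get $\mathsf G_0(E)\ge1/(10\ell)-C\ell^{-2}$.

Finally, $\int(d\mathsf G_0/d\mathsf F)\,d\mathsf G_0\le\prod_j(1+9\epsilon_j^2)$. Put $R=\ell^2\exp(9\sum_j\epsilon_j^2)$. By Markov's inequality, $\mathsf F\ge\mathsf G_0/R$ outside a set of $\mathsf G_0$-measure at most $\ell^{-2}$. The same holds for $\mathsf B$ and $\mathsf G_{N+1}$. Thus $\min(\mathsf F,\mathsf B)(E)\ge1/(20\ell R)$, and (15) completes the proof. □

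**PROOF OF THEOREM 2.1(b).** We use the following bound of Lovász and Simonovits [1993]. Suppose a lazy reversible chain has flow at least $\Phi_0$ for all sets of measure between $1/\ell$ and $1-1/\ell$. Then, from a start bounded by $3\pi_f$, its distance from $\pi_f$ after $t$ steps is at most $3/\ell+3(1-\Phi_0^2/2)^t$. So it suffices to bound the flow of such a set $A$ from below.

Let $B=\{(u,v)\in K:u/v\in A\}$ and $H(s)=\pi_s(B)$.

Suppose first that $q<\ell^{11}n^2$. We have $\mathbf P(v<1/4)\le2^{-p}$. The formula for the gamma density then shows that $\varpi(s)H(s)$ and $\varpi(s)(1-H(s))$ are both at least $e^{-C\alpha\ell}$ for $1\le s\le2$. By Lemma 5.1(c) and (12), the short moves alone carry a flow of at least $n^{-C}e^{-C\alpha\ell}$. This suffices, because here $\alpha\le2\ell^{11}\mathcal E$.

Now let $q\ge\ell^{11}n^2$. For independent $s,s'$ with density $\varpi$ we have $\mathbf E[H(s)(1-H(s'))]\ge1/(2\ell)$. Moreover,
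$$H(s)(1-H(s'))\le H(s)(1-H(s))+(H(s)-H(s'))_+.$$
By (12), one of the two terms on the right has expectation at least $1/(5\ell)$ on $\{s,s'\le S\}$. If it is the first, then Lemma 5.1(c) and Jensen's inequality show that the short moves carry a flow of at least $n^{-C}$.

If it is the second, then the pairs $(s,s')$ that satisfy the hypothesis of Lemma 5.2 have probability at least $1/(10\ell)$. We have $\min(\varpi(s),\varpi(s'))\ge\varpi(s)\varpi(s')$. So by (13), the long moves carry a flow of at least $n^{-C}\exp(-C\ell^{16}\alpha n^2/q)$. □

## 6. CONCLUSION

The convexity condition behind HITRO is close to the limit of automatic Markov chain Monte Carlo with cheap steps. HITRO covers $c\ge-1/(n+1)$. At $c=-1/(n-\log^Cn)$, no exactly invariant chain with $n^2$ calls per step mixes in polynomial time on all densities. On round densities the exponent of the best mixing time decreases in inverse proportion to the budget beyond $n^2$, and polynomial mixing returns at about $n^2\alpha$ calls per step.

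The bounds are asymptotic, and we have not tried to reduce the large powers of $\log n$. The upper bound is proved for round densities only. The lower bound requires exact invariance and an unknown normalizing constant. It does not cover methods that accumulate information across steps, such as a stored setup, adaptation, or parallel tempering. Theorem 2.1 thus gives a reason to use such methods for general unimodal densities.
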